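# BANDIT PROBLEMS WITH COVARIATES AND AN UNKNOWN STANDARD TREATMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the allocation problems of Woodroofe and Sarkar, the mean response to the standard treatment is known. We make it an unknown function of the covariates, keeping Woodroofe's one-parameter treatment effect and taking the errors to be normal. The myopic rule then confounds treatment with prognosis. Nevertheless, under mild density conditions, its Bayes regret on $n$ patients is within a power of $\log n$ of the minimum for every Gaussian prior on this function that has bounded variance and is independent of the effect. For Matérn priors of smoothness $\nu$ on an interval, it is within a constant factor of the minimum. It is asymptotically optimal if $\nu>1$, and it is not if $\nu<1$.

*Key words and phrases.* Sequential allocation, myopic policy, confounding, regression discontinuity, Gaussian process, Bayes regret.

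## 1. Introduction.

**1.1. Statement of the problem.** Patients arrive one at a time. After a covariate $X$ has been recorded, each receives a standard or a new treatment. The mean responses are $g(X)$ and $g(X)+z(X)-\theta$, respectively. The score $z$ is known, while the number $\theta$ and the whole function $g$ are unknown. The myopic rule gives each patient the treatment with the larger posterior mean response. We ask how much the population loses when this rule is followed.

**1.2. Rationale for an unknown standard treatment.** Woodroofe (1979) and Sarkar (1991) proved that a suitable covariate makes the myopic rule asymptotically optimal. Sarkar took this to mean that the interests of present and future patients can be reconciled. Both authors assume that $g$ is known, and this assumption removes the main reason for randomizing a trial.

The myopic rule gives the new treatment to exactly those patients whose scores exceed a threshold. If $g$ is unknown, a difference between the two groups may be due to prognosis rather than treatment. At a fixed threshold, the treatment effect cannot be distinguished from a jump in $g$.

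The threshold, however, is a posterior mean, and it moves. If it wanders over an interval of length $\sigma$, then about $n\sigma$ of the first $n$ patients have scores at which both treatments get used. Equating $n\sigma$ with the precision $\sigma^{-2}$ suggests $\sigma\approx n^{-1/3}$ and a regret of order $n^{1/3}$. This argument is circular, since the threshold moves only when information arrives. The main task of this article is to show that the process does not stall.

**1.3. Summary of results.** We assume normal errors, a regular prior density for $\theta$, a regular density for the score, and an independent Gaussian prior for $g$ with bounded variance.

Theorem 1 determines the minimal Bayes regret for each such prior, up to a power of $\log n$, and shows that the myopic rule attains it to that accuracy. The covariate space is arbitrary, and $g$ need not be continuous. Theorem 2 shows that the ratio of myopic to minimal regret tends to one when the information supplied by a fixed threshold grows faster than $n^{2/3}$, uniformly in the threshold.

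Theorem 3 treats priors of Matérn type on an interval. For smoothness $\nu>1$, the conclusion of Woodroofe and Sarkar survives. For $\nu<1$ it fails, but only by a bounded factor.

The model is set out in Section 2 and the theorems are stated in Section 3. Section 4 contains the central estimate, Proposition 1, and Section 5 contains the proofs of the theorems. Four technical lemmas are proved in the Appendix.

**1.4. Summary of references.** Goldenshluger and Zeevi (2009) gave a minimax treatment of Woodroofe's model. For linear models with diverse covariates, greedy rules were analyzed by Kannan et al. (2018), Raghavan et al. (2020) and Bastani, Bayati and Khosravi (2021). Singhvi, Zou and Bhattacharjee (2026) proved first-order Bayes optimality in a high-dimensional Gaussian model. These results are parametric. On the negative side, Lai and Robbins (1982) showed that a myopic control can stop learning, and Slivkins, Xu and Zuo (2025) found failure to be typical in Lipschitz contextual models.

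Bandits with an unrestricted baseline were studied by Greenewald et al. (2017) and by Krishnamurthy, Wu and Syrgkanis (2018). The latter obtain regret of order $n^{1/2}$, up to logarithms, by randomizing. They also show that any deterministic rule can be given linear regret by an adaptive adversary. Our baseline is a fixed function drawn from the prior.

A fixed threshold is the regression discontinuity design of Thistlethwaite and Campbell (1960). Finkelstein, Levin and Robbins (1996) advocated such allocation on ethical grounds. Porter (2003) gave rates of estimation for this design, and Branson et al. (2019) analyzed it with Gaussian processes. Owen and Varian (2020) and Kluger and Owen (2021) measured the gain from randomizing near the threshold. Lansdell, Triantafillou and Kording (2019) treated threshold updating as a linear bandit problem. We know of no earlier proof that the motion of the Bayesian myopic threshold can take the place of such randomization.

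## 2. Mathematical formulation.

**2.1. The model.** Let $X_1,X_2,\dots$ be iid with distribution $F$ on a Polish space $\mathcal X$. Put $Z_k=z(X_k)$, where $z$ is measurable. The response of patient $k$ to treatment $\delta_k\in\{0,1\}$ is

$$Y_k=g(X_k)+\delta_k(Z_k-\theta)+\varepsilon_k. \tag{1}$$

The errors are iid standard normal. The covariates, the errors, $\theta$ and $g$ are independent. We write $P$ for their joint law and $P_\theta$ for the conditional law given $\theta$. Thus $g$ remains random under $P_\theta$.

**2.2. Policies and their regret.** Let $\mathcal F_k$ be generated by the data on the first $k$ patients. A policy chooses $\delta_k$ from $\mathcal F_{k-1}$ and $X_k$, possibly at random. Put $H_t(x)=1\{z(x)>t\}$. The regret and the minimal regret are

$$R_n(\delta)=E\sum_{k=1}^n|Z_k-\theta|\,1\{\delta_k\ne H_\theta(X_k)\},\qquad R_n^*=\inf_\delta R_n(\delta). \tag{2}$$

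Minimizing $R_n$ is the same as maximizing the expected total response. Since $g$ is common to both treatments, the myopic rule is

$$\delta_k^0=H_{\zeta_{k-1}}(X_k),\qquad \zeta_k=E(\theta\mid\mathcal F_k).$$

## 3. Gaussian baseline model.

**3.1. Assumptions.** Conditions 1–3 are in force throughout.

CONDITION 1. The prior density $\pi$ of $\theta$ is supported on $\Theta=[0,1]$, and is continuous and positive there.

CONDITION 2. $Z_1$ has a finite mean and a bounded density $f$ that is continuous and positive on $\Theta$.

CONDITION 3. $g=\sum_i\beta_i\psi_i$, where the $\beta_i$ are iid standard normal, the $\psi_i$ are measurable, and $\sum_i\psi_i(x)^2\le\kappa<\infty$ for all $x$.

A known prior mean for $g$ can be subtracted from the responses. Let $\Gamma$ be the covariance kernel of $g$ and $\mathcal H$ its reproducing kernel Hilbert space. Let $\|\cdot\|$ denote the norm of $L^2(F)$. The next condition is used only in Theorem 3.

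CONDITION 4. $\mathcal X$ is a compact interval with $\Theta$ in its interior, $z(x)=x$, and $f$ is bounded away from zero on $\mathcal X$. For some $\nu>0$, $\mathcal H$ is the $L^2$-Sobolev space of order $\nu+\frac12$ on $\mathcal X$, with an equivalent norm.

**3.2. Examples.** The Matérn process of smoothness $\nu$ has the space $\mathcal H$ required in Condition 4. So do Brownian motion ($\nu=\frac12$) and integrated Brownian motion ($\nu=\frac32$), with nondegenerate normal initial conditions.

Condition 3 allows much worse. Let $t_1,t_2,\dots$ enumerate the rationals in $\Theta$ and take $\psi_i=2^{-i}H_{t_i}$. Then $g$ jumps at every rational score, and no fixed rational threshold yields a consistent estimate of $\theta$.

**3.3. Results.** Define

$$I_n(\theta)=\min_{u\in\mathcal H}\{n\|H_\theta-u\|^2+\|u\|_{\mathcal H}^2\},\qquad B_n=\sum_{k=1}^n\int_\Theta\frac{\pi(\theta)\,d\theta}{I_k(\theta)+k^{2/3}}. \tag{3}$$

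The quantity $I_n(\theta)$ measures the information about the treatment effect when the threshold is held at $\theta$. It is nondecreasing in $n$, while $I_n(\theta)/n$ is nonincreasing and at most one. Hence $\frac12\log n\le B_n\le 3n^{1/3}$.

**THEOREM 1.** *Under Conditions 1–3, for all $n\ge2$,*

$$cB_n\le R_n^*\le R_n(\delta^0)\le C(\log n)^pB_n .$$

*Here $p$ is an absolute constant, and $c,C>0$ depend only on $\pi$, $f$ and $\kappa$.*

**THEOREM 2.** *Assume Conditions 1–3 and $n^{-2/3}\inf_\theta I_n(\theta)\to\infty$. Then $R_n^*\asymp B_n$ and*

$$R_n(\delta^0)/R_n^*\to1 .$$

**THEOREM 3.** *Assume Conditions 1–4.*

(i) *If $\nu>1$, then $R_n(\delta^0)\sim R_n^*\asymp n^{1/(2\nu+1)}$.*

(ii) *If $\nu\le1$, then $R_n(\delta^0)\asymp R_n^*\asymp n^{1/3}$.*

(iii) *If $\nu<1$, then $\liminf_n R_n(\delta^0)/R_n^*>1$.*

**3.4. Comments.** The myopic rule uses neither $F$ nor $n$. Its competitors may use both, and may randomize.

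With discount factor $\alpha$, the regret is $(1-\alpha)\sum_n\alpha^{n-1}R_n(\delta)$. Since $B_n$ increases and $B_n/n$ decreases, Theorems 1, 2, 3(i) and 3(ii) carry over as $\alpha\to1$, with $n$ replaced by $\lceil 1/(1-\alpha)\rceil$. When $g=0$ and $P(Z_1>1)>0$, the proof of Theorem 2 recovers the Woodroofe–Sarkar constant for this model.

The independence of $g$ and $\theta$ cannot simply be dropped. If $g=(\theta-\zeta_0)H_{\zeta_0}$, the myopic threshold never moves and the regret is linear.

All the results concern averages over a correctly specified prior. Part (iii) is proved for finite horizons only. We do not determine the limiting ratio at $\nu=1$, or whether the logarithms in Theorem 1 are ever needed.

## 4. Preliminary lemmas and propositions.

The constants $c$ and $C$ may change from line to line, and never depend on $n$, $\theta$ or the policy. We write $a\preceq b$ for $a\le C(\log n)^pb$ with $p$ absolute.

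**4.1. Elimination of the baseline.** Put $\Gamma_0=\Gamma$, $u_0=0$ and $J_0=0$, and define

$$\begin{aligned}
\gamma_n&=\{1+\Gamma_{n-1}(X_n,X_n)\}^{-1/2},&\phi_n&=\gamma_n\Gamma_{n-1}(X_n,\cdot),&\Gamma_n&=\Gamma_{n-1}-\phi_n\otimes\phi_n,\\
r_n&=\gamma_n\{\delta_n-u_{n-1}(X_n)\},&u_n&=u_{n-1}+r_n\phi_n,&J_n&=J_{n-1}+r_n^2 .
\end{aligned}\tag{4}$$

Then $\gamma\le\gamma_n\le1$, where $\gamma=(1+\kappa)^{-1/2}$. These are the usual recursions of Gaussian process regression, with the allocations in the role of responses.

Let $\Sigma_n$ be the identity matrix plus $(\Gamma(X_i,X_k))_{i,k\le n}$. The inverse Cholesky factor of $\Sigma_n$ maps $(\delta_i)$ to $(r_i)$. By the equivalence with kernel ridge regression [see Kanagawa et al. (2018)],

$$J_n=\delta^{\mathsf T}\Sigma_n^{-1}\delta=\min_{u\in\mathcal H}\Big\{\sum_{i\le n}(\delta_i-u(X_i))^2+\|u\|^2_{\mathcal H}\Big\}, \tag{5}$$

and $u_n$ is the minimizer. In particular,

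$$\|u_n\|^2_{\mathcal H}\le J_n\le n,\qquad u_n(x)^2\le\kappa J_n,\qquad 1+J_{n+1}\le C(1+J_n). \tag{6}$$

Let $K_n$ be the operator on $L^2(F)$ with kernel $\Gamma_n$. Its norm $\lambda_n$ is nonincreasing in $n$. Since $\sum_{i>s}\phi_i\otimes\phi_i\le K_s$, the Cauchy–Schwarz inequality gives

$$\|u_l-u_s\|^2\le\lambda_s(J_l-J_s),\qquad s\le l. \tag{7}$$

Let $\hat I_n$ be the value of (5) for the allocations $H_\theta(X_i)$, and put $N_n=\#\{i\le n:\delta_i\neq H_\theta(X_i)\}$. The square root of (5) is a norm in $\delta$ dominated by the Euclidean norm. From this and (3),

$$|J_n^{1/2}-\hat I_n^{1/2}|\le N_n^{1/2},\qquad E_\theta\hat I_n\le I_n(\theta). \tag{8}$$

The same inverse Cholesky factor maps the observations $\delta_iZ_i-Y_i$ to $\theta r_i+\xi_i$. The $\xi_i$ are iid standard normal and independent of $\theta$ and the covariates. Thus $M_n=\sum_{i\le n}r_i\xi_i$ is a $P_\theta$-martingale with $E_\theta M_n^2=E_\theta J_n$. The posterior density at $t\in\Theta$ is proportional to

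$$\pi(t)\exp\{(t-\theta)M_n-\tfrac12(t-\theta)^2J_n\}. \tag{9}$$

For the myopic rule we may take $M_n=W(J_n)$, where $W$ is a Brownian motion independent of $\theta$ and the covariates. Indeed, given $\theta$ and the covariates, $J_{n+1}$ is determined by $W$ on $[0,J_n]$, so the strong Markov property gives the correct law.

**4.2. The posterior distribution.** Write $\zeta(M,J)$ and $\sigma^2(M,J)$ for the mean and variance of (9). The regret of a threshold $\zeta$ when the parameter is $t$ equals

$$\int_t^\zeta(z-t)f(z)\,dz\asymp(\zeta-t)^2 .$$

Let $\rho(M,J)\asymp\sigma^2(M,J)$ be its posterior expectation at $\zeta=\zeta(M,J)$, and put $\rho_k=\rho(M_k,J_k)$. Then

$$R_n(\delta)\ge\sum_{k=0}^{n-1}E\rho_k,\quad\text{with equality for }\delta^0. \tag{10}$$

For $j,L\ge1$, define the rectangle

$$Q(j,L)=\{(M,J):\ |M|\le Lj^{1/2},\ J\ge0,\ j/4\le1+J\le4j\}.$$

**LEMMA 1.**

(i) *The $m$th absolute central moment of (9) is at most $C_m(1+J)^{-m/2}$, and $\partial\zeta/\partial M=\sigma^2$.*

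(ii) *If $|M|\le Lj^{1/2}$ and $1+J\le4j$, then $\sigma^2\ge c/(L^2j)$.*

(iii) *On $Q(j,L)$, we have $|\zeta-\theta|\le CLj^{-1/2}$ and $|\partial\zeta/\partial J|\le CL^2j^{-3/2}$.*

(iv) *Put $\hat\theta=\theta+M/J$. As $J^{1/2}\min(\hat\theta,1-\hat\theta)\to\infty$, the posterior law of $J^{1/2}(t-\hat\theta)$ tends to the standard normal, with all moments. Hence $\zeta=\hat\theta+o(J^{-1/2})$ and $J\rho=\frac12f(\hat\theta)+o(1)$.*

**4.3. Two bounds for the design.**

**LEMMA 2.** *For $n\ge2$, with probability at least $1-n^{-3}$, we have $\lambda_l\le C(\log n)/(1+l)$ for all $l\le n$.*

**LEMMA 3.** *For all $n$ and $\theta$,*

$$E_\theta(1+\hat I_n)^{-1}\le \frac{C}{1+I_n(\theta)},\qquad E_\theta(\hat I_n+n^{2/3})^{-2}\le \frac{C}{(I_n(\theta)+n^{2/3})^{2}} .$$

Lemmas 1–3 are proved in the Appendix.

**4.4. Growth of information under the myopic policy.** For the rest of Section 4, the policy is $\delta^0$.

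**PROPOSITION 1.** *For all $\theta\in\Theta$, $n\ge2$ and $j\ge1$,*

$$P_\theta(1+J_n\le j)\preceq j^{3/2}/n .$$

Information arrives slowly when $u_l$ predicts the next allocation well. To measure this, put

$$d(t,u)=\int\min\{(H_t-u)^2,1\}\,dF,\qquad q_l=d(\zeta_l,u_l),\qquad V_l=\min(r_l^2,1).$$

For $t,t'\in\Theta$ we have $\|H_t-H_{t'}\|^2\asymp|t-t'|$. The triangle inequality therefore gives

$$\begin{aligned}c|t-t'|&\le d(t,u)+d(t',u')+\|u-u'\|^2,\\ d(t,u)&\le3d(t',u')+C|t-t'|+3\|u-u'\|^2.\end{aligned} \tag{11}$$

Also,

$$\gamma^2q_l\le E_\theta(V_{l+1}\mid\mathcal F_l)\le q_l. \tag{12}$$

By (11), the thresholds at which learning is slow lie in a short interval. By (7), this interval moves slowly. The next lemma, a discrete form of Tanaka's argument for local time, bounds the time spent in it.

**LEMMA P1.1.** *Let $j,L\ge1$, $y\ge1/j$ and $0\le s\le n$. Call $l\in[s,n)$ eligible if $\lambda_s\le j^{-3/2}$ and $(M_l,J_l)\in Q(j,L)$. Then*

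$$E_\theta\sum_{l\text{ eligible}}q_l1\{q_l\le y\}\le CL^6j^{3/2}y .$$

*Consequently, for $h\ge1/j$,*

$$E_\theta\#\{l\text{ eligible}:q_l>h\}\le CL^6j^{3/2}\{1+\log^+(j^{-1/2}/h)\}. \tag{13}$$

PROOF. Call an eligible time with $q_l\le y$ a visit. For visits $l<l'$, (7) and (11) give
$$|\zeta_{l'}-\zeta_l|\le Cy+Cj^{-3/2}(J_{l'}-J_l).$$
By Lemma 1(i)–(iii),

$$|M_{l'}-M_l|\le w/2+CL^4j^{-1/2}(J_{l'}-J_l),\qquad\text{where } w=CL^2jy\ge1 .$$

Let $\tau$ be the smaller of $n$ and the first time that $1+J_l>4j$. All visits precede $\tau$. Let $\tau_1$ be the first visit, and let $\tau_{i+1}$ be the first visit after $\tau_i$ at which $|M_l-M_{\tau_i}|>w$. If there is no such visit, use $\tau$ instead.

When $\tau_{i+1}$ is a visit, the last display implies
$$|M_{\tau_{i+1}}-M_{\tau_i}|\le CL^4j^{-1/2}(J_{\tau_{i+1}}-J_{\tau_i}).$$
These terms sum to at most $CL^4j^{1/2}$. The one remaining increment is at most $2\max_{l\le\tau}|M_l|$, whose mean is $O(j^{1/2})$ by (6) and Doob's inequality. Hence

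$$E_\theta\sum_i|M_{\tau_{i+1}}-M_{\tau_i}|\le CL^4j^{1/2}.$$

The function $\Phi(x)=(w^2+x^2)^{1/2}-w$ is convex, is at most $|x|$, and has $\Phi''\ge c/w$ on $[-2w,2w]$. So $\Phi(M_l-M_{\tau_i})$ is a submartingale from time $\tau_i$ on. At a visit $l\in[\tau_i,\tau_{i+1})$ its argument lies in $[-w,w]$, so its conditional expected increment is at least $cq_l/w$, by (12). Optional stopping and summation over $i$ prove the first assertion.

For (13), apply the first assertion at dyadic levels between $h$ and $j^{-1/2}$. The eligible times with $q_l>j^{-1/2}$ number $O(j^{3/2})$ on average, because (12) gives $E_\theta\sum_lq_l1\{1+J_l\le4j\}\le4j/\gamma^2$. □

The lemma says nothing about times with $q_l\le1/j$. To handle them, we use the fact that allocations carrying little information can be predicted without the responses.

PROOF OF PROPOSITION 1. We may assume $j\le n$. Put
$$\mathcal P=\{l<n:j/2<1+J_l\le j\}.$$
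It suffices to prove $E_\theta\#\mathcal P\preceq j^{3/2}$. Summation over $j,j/2,\dots$ and the monotonicity of $J_l$ then give the proposition.

Let $\Lambda=C\log n$ with $C$ large, and let $L=2\Lambda$. Let $G$ be the event on which the following hold:

- $\lambda_l\le\Lambda/(1+l)$ for all $l\le n$;
- $|W(a)-W(a')|\le\Lambda(1+|a-a'|)^{1/2}$ for all $a,a'\in[0,n+1]$;
- $\sum_{i=l}^{l'}q_i\le\Lambda$ whenever $l\le l'<n$ and $J_{l'}-J_l\le1$.

Then $P_\theta(G^c)=O(n^{-3})$. The first property is Lemma 2, and the second follows from Gaussian tail bounds. For the third, (12) shows that $\exp\sum_{i=l}^{l'}(\gamma^2q_i/2-V_{i+1})$ is a supermartingale in $l'$; apply the maximal inequality and sum over $l$.

*Step 1: times with $q_l>1/j$.* Take $s=\min(n,\lceil\Lambda j^{3/2}\rceil)$. Let $\mathcal T(y)$ consist of the times $l<n$ with $q_l\le y$ that are either eligible or smaller than $s$. Whether $l\in\mathcal T(y)$ is determined at time $l$, and Lemma P1.1 gives

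$$E_\theta\sum_{l\in\mathcal T(y)}V_{l+1}\le E_\theta\sum_{l\in\mathcal T(y)}q_l\preceq j^{3/2}y,\qquad y\ge1/j. \tag{14}$$

On $G$, the set $\mathcal T(y)$ contains every $l<n$ with $q_l\le y$ and $j/4\le1+J_l\le4j$. Summing over dyadic $y$ shows that the times in $\mathcal P$ with $q_l>1/j$ have expected number $\preceq j^{3/2}$.

*Step 2: time spent in one cell.* Put $\Delta=\gamma^2/8$ and $a_k=k\Delta$. Call $[a_k,a_{k+1})$ cell $k$, and let $U_k$ be the number of $l<n$ with $J_l$ in that cell. We consider only the $O(j)$ cells that meet $\{a:j/2<1+a\le j\}$.

Until the new treatment is first used, $J_l=0$ and $\zeta_l=\zeta_0$. At that step, $J_l$ jumps by at least $\gamma^2$. Hence $E_\theta U_0\le1/P(Z_1>\zeta_0)\le C$.

For $k\ge1$, let $T_k$ be the first time that $J_l\ge a_{k-1}$. Let $\mathcal G_k$ be generated by all the covariates and by $W$ on $[0,a_{k-1}]$. Then $T_k$ and $\delta_1,\dots,\delta_{T_k}$ are $\mathcal G_k$-measurable. Continue these allocations beyond $T_k$ by the auxiliary rule

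$$\tilde\delta_i=1\{\tilde u_{i-1}(X_i)>\tfrac12\},$$

where $\tilde u$ and $\tilde J$ are computed from (4). The entire auxiliary sequence is $\mathcal G_k$-measurable.

The auxiliary and actual sequences agree as long as $J_l<a_{k+1}$. Indeed, each step $i\in(T_k,l]$ then has $r_i^2<2\Delta=\gamma^2/4$, which forces $|\delta_i-u_{i-1}(X_i)|<\frac12$.

Suppose $\tilde J_l$ lies in cell $k$. Given $\mathcal G_k$, the variable $W(\tilde J_l)$ is normal with variance at least $\Delta$. By (11) and Lemma 1, the set

$$\{M:\ |M|\le Lj^{1/2},\ d(\zeta(M,\tilde J_l),\tilde u_l)\le y\}$$

has diameter at most $CL^2jy$. It is $\mathcal G_k$-measurable, so it contains $W(\tilde J_l)$ with conditional probability at most $CL^2jy$.

On $G\cap\{U_k\ge m\}$, the first $m$ auxiliary times in cell $k$ are actual times in that cell. By the third property of $G$, at least half of them have $q_l\le2\Lambda/m$. Markov's inequality gives $P_\theta(G,\,U_k\ge m\mid\mathcal G_k)\preceq j/m$. Summing over $m\le n$,

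$$E_\theta(U_k1_G\mid\mathcal G_k)\preceq j. \tag{15}$$

*Step 3: the number of slow cells.* Put $q(a,l)=d(\zeta(W(a),J_l),u_l)$, so that $q_l=q(J_l,l)$. Suppose that $l,l'\le n$ and that $a,a',J_l,J_{l'}$ all lie in $[a_{k-1},a_{k+2}]$. On $G$ we have $\lambda_l,\lambda_{l'}\le4\Lambda/j$, because $l\ge J_l$ and $l'\ge J_{l'}$. So (7), (11) and Lemma 1 yield

$$q(a,l)\le3q(a',l')+C_1\Lambda^2/j. \tag{16}$$

With $y_0=(3+C_1\Lambda^2)/j$, define the $\mathcal G_k$-measurable event

$$D_k=\{T_k<n,\ J_{T_k}<a_{k+1},\ q(a_{k-1},T_k)\le y_0\}.$$

If $G$ occurs and some $l<n$ has $J_l$ in cell $k$ and $q_l\le1/j$, then $D_k$ occurs, by (16).

Conversely, on $G\cap D_k$, (16) shows that every $l\in[T_k,n)$ with $J_l<a_{k+2}$ belongs to $\mathcal T(4y_0)$. The corresponding $V_{l+1}$ sum to at least $\Delta$, unless $J_n\in[a_{k-1},a_{k+2})$. This exception affects at most three values of $k$, and each $l$ is counted for at most three values of $k$. By (14),

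$$\sum_kP_\theta(D_k)\le CjP_\theta(G^c)+3+\frac3\Delta E_\theta\sum_{l\in\mathcal T(4y_0)}V_{l+1}\preceq j^{1/2}.$$

Together with (15), this gives $\sum_kE_\theta(U_k1_G1_{D_k})\preceq j^{3/2}$. This accounts for the remaining times in $\mathcal P$. □

Summation over dyadic values of $j$ gives, for every $j>0$,

$$E_\theta\{(1+J_n)^{-1};\,1+J_n\le j\}\preceq j^{1/2}/n,\qquad E_\theta(1+J_n)^{-1}\preceq n^{-2/3}. \tag{17}$$

**4.5. Growth of information for smooth baselines.** Here $\|\cdot\|_p$ is the norm of $L^p(P_\theta)$.

**PROPOSITION 2.** *Suppose $A>0$ and $\inf_\theta I_m(\theta)\ge Am^{2/3}$ for all large $m$. Then, for each $p\ge1$ and all large $n$, uniformly in $\theta$,*

$$\|(1+J_n)^{-1}\|_p\le C_pA^{-1}n^{-2/3},\qquad\|\zeta_n-\theta\|_p\le C_pA^{-1/2}n^{-1/3},$$

*where $C_p$ does not depend on $A$.*

PROOF. Take $m$ large and $j=Am^{2/3}/2$. While $J_l<j$, (3) and (6) give $m\|H_{\zeta_l}-u_l\|^2\ge j$, so that
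$$E_\theta(r_{l+1}^2\mid\mathcal F_l)\ge\gamma^2j/m.$$
The overshoot of $j$ is $O(j)$ by (6). From any history, the expected time needed to reach $j$ is therefore at most $Cm$. Iterating Markov's inequality gives $P_\theta(J_n<j)\le Ce^{-cn/m}$. Summation over dyadic $m$ proves the first bound.

Put $a_0=An^{2/3}$ and $\Xi=\sup_a|W(a)|\,a_0^{1/4}(a_0+a)^{-3/4}$. The law of $\Xi$ does not depend on $a_0$, and all its moments are finite. Lemma 1(iii) gives

$$|\zeta_n-\theta|\le C(1+J_n)^{-1/2}+C\Xi\{a_0^{1/2}(1+J_n)^{-1}+a_0^{-1/4}(1+J_n)^{-1/4}\}.$$

The second bound follows from Hölder's inequality. □

## 5. Proof of the theorems.

**5.1. Proof of Theorem 1.** *Upper bound.* Use $\delta^0$, and let $\hat I'$ and $N'$ be the analogues of $\hat I_n$ and $N_n$ for patients $n+1,\dots,2n$. Dropping terms from (5) can only lower the minimum, so (8) gives
$$\hat I'\le2J_{2n}+2N'.$$

Outside an event of probability $O(n^{-3})$, Lemma 1(iii) and the bound on $W$ give $|\zeta_l-\theta|\preceq(1+J_n)^{-1/2}$ for $n\le l\le2n$. A binomial tail bound, conditional on $\mathcal F_n$, then gives $N'\preceq n(1+J_n)^{-1/2}$, with an exception of the same order. Apart from these exceptions, either

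$$1+J_{2n}\ge(1+\hat I')/4\qquad\text{or}\qquad(1+J_n)^{1/2}\preceq n/(1+\hat I').$$

Under $P_\theta$, the variables $\hat I'$ and $J_n$ are independent. The first part of (17) and Lemma 3 therefore give

$$E_\theta(1+J_{2n})^{-1}\preceq E_\theta(1+\hat I')^{-1}\le C(1+I_n(\theta))^{-1}.$$

Combining this with the second part of (17), we get $E_\theta\rho_n\preceq(I_n(\theta)+n^{2/3})^{-1}$. The upper bound follows from (10).

*Lower bound.* Fix a policy, and let $R_k(\theta)$ be its regret under $P_\theta$. Separating the patients with $|Z_i-\theta|\le y$ from the rest gives
$$E_\theta N_k\le Cky+R_k(\theta)/y.$$
Let $k_0$ be the largest $k\in\{0,\dots,n\}$ with $R_k(\theta)\ge k^{1/3}$. Taking $y=k^{-1/3}$,

$$R_n(\theta)\ge k_0^{1/3},\qquad E_\theta N_k\le Ck^{2/3}\quad\text{for }k_0<k\le n. \tag{18}$$

For these $k$, (8) gives $E_\theta(1+J_k)\le j/4$ with $j=C(I_k(\theta)+k^{2/3})$. With probability at least $\frac12$, both $1+J_k\le j$ and $M_k^2\le j$. Lemma 1(ii) then gives $E_\theta\rho_k\ge c/j$. Since $\sum_{k\le k_0}k^{-2/3}\le3k_0^{1/3}$,

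$$R_n(\theta)+\sum_{k<n}E_\theta\rho_k\ge c\sum_{k=1}^{n-1}(I_k(\theta)+k^{2/3})^{-1}.$$

Integrating over $\theta$ and using (10) gives $2R_n(\delta)\ge cB_{n-1}\ge cB_n/2$. □

**5.2. Proof of Theorem 2.** Put

$$b_k(\theta)=\tfrac12f(\theta)E_\theta(\hat I_k+k^{2/3})^{-1},\qquad\Theta_k=[k^{-1/3},\,1-k^{-1/3}].$$

By (8), Lemma 3 and the hypothesis, $b_k\asymp1/I_k=o(k^{-2/3})$, and $\hat I_k/I_k$ is bounded away from zero and infinity in probability. Both statements are uniform in $\theta$.

Consider any sequence of policies and of points $\theta\in\Theta_k$ with $E_\theta N_k\le Ck^{2/3}$. By (8), $J_k/\hat I_k\to1$ in probability, and
$$M_k/J_k=O_P(I_k^{-1/2})=o_P(k^{-1/3}).$$
Lemma 1(iv) gives

$$I_k\{\rho_k-\tfrac12f(\theta)(\hat I_k+k^{2/3})^{-1}\}\to0\quad\text{in probability}.$$

The subtracted term, multiplied by $I_k$, is bounded in $L^2$. Hence, uniformly over such policies and points,

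$$E_\theta\rho_k\ge(1-o(1))\,b_k(\theta). \tag{19}$$

For the myopic rule, Proposition 2 applies with every $A$. The compensator of $N_k$ is at most $C\sum_{l<k}|\zeta_l-\theta|$, and it differs from $N_k$ by a martingale with bounded increments. So $\|N_k\|_p=o(k^{2/3})$ for every $p$, uniformly in $\theta$. By (8) and Lemma 1(i),

$$I_k\rho_k\le C\,\frac{I_k}{\hat I_k+k^{2/3}}\cdot\frac{2J_k+2N_k+k^{2/3}}{1+J_k}.$$

The two fractions are bounded in $L^2$ and $L^6$, respectively, so $I_k\rho_k$ is uniformly integrable. For the myopic rule, therefore, $E_\theta\rho_k\le Cb_k(\theta)$ on $\Theta$, and $E_\theta\rho_k\sim b_k(\theta)$ uniformly on $\Theta_k$.

The ends of $\Theta$ are negligible. Indeed, (3) and the triangle inequality give
$$|I_k(\theta)^{1/2}-I_k(\theta')^{1/2}|\le C(k|\theta-\theta'|)^{1/2}.$$
So $I_k$ varies by a bounded factor on intervals of length $\inf_\theta I_k(\theta)/k$, and this length is of larger order than $k^{-1/3}$. With $b_k'=b_k1_{\Theta_k}$, it follows that $\int b_k'\pi\sim\int b_k\pi$. Since $B_n\to\infty$,

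$$R_n(\delta^0)\sim\sum_{1\le k<n}\int b_k'\pi\asymp B_n.$$

Finally, take any policy and $0<\epsilon<\frac12$. Since $\sum_{k\le k_0}b_k\le\epsilon k_0^{1/3}+C_\epsilon$, (18) and (19) give

$$\epsilon R_n(\theta)+(1-\epsilon)\sum_{k<n}E_\theta\rho_k\ge(1-2\epsilon)\sum_{1\le k<n}b_k'(\theta)-C_\epsilon .$$

By (10), the integral of the left side against $\pi$ is at most $R_n(\delta)$. Thus $\liminf R_n^*/R_n(\delta^0)\ge1-2\epsilon$. □

**5.3. Proof of Theorem 3(i) and (ii).** From here on, constants may also depend on the quantities in Condition 4. We first show that, uniformly in $\theta$,

$$I_n(\theta)\asymp n^{2\nu/(2\nu+1)}. \tag{20}$$

Put $h=n^{-1/(2\nu+1)}$ and $H_t^h(x)=\chi((x-t)/h)$, where $\chi$ is a smooth distribution function whose density is supported in $[-1,1]$. By scaling, $\|H_t-H_t^h\|^2\le Ch$ and $\|H_t^h\|_{\mathcal H}^2\le Ch^{-2\nu}$. This gives the upper bound.

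For the lower bound, take a smooth $\psi$ supported in $[-1,1]$, with $\int_0^1\psi=1$ and with vanishing moments of orders $0,\dots,\lceil\nu+1\rceil$. Integrate $H_\theta=(H_\theta-u)+u$ against $\psi((x-\theta)/h)$. Sobolev duality gives
$$h\le Ch^{1/2}\|H_\theta-u\|+Ch^{\nu+1}\|u\|_{\mathcal H},$$
which implies the lower bound in (20).

Part (i) now follows from Theorem 2. The lower bound in (ii) follows from Theorem 1, and the upper bound for $\nu=1$ from Proposition 2.

Suppose from now on that $\nu<1$. For the myopic rule, put

$$\bar H_l=\frac1l\sum_{i<l}H_{\zeta_i},\qquad\omega_l=\int\bar H_l(1-\bar H_l)\,dF .$$

Thus $\omega_l$ measures the overlap between the two treatment groups.

**LEMMA T3.1.** *There is $\epsilon_0>0$ such that, with $e_n=n^{2/3-\epsilon_0}$, the following statements hold outside events of probability $O(n^{-3})$.*

(a) *For all allocations and all $l\ge n/2$, we have $\lambda_l\le C/n$ and $\sup_x|u_l(x)|\le1+C(J_l/\log n)^{1/2}$. The exceptional event depends only on the first $\lceil n/2\rceil$ covariates.*

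(b) *Under $\delta^0$, $J_l\le l\omega_l+Ce_n$ for $1\le l\le n$.*

(c) *Under $\delta^0$, if $n/2\le l\le n$ and $J_l\le n^{2/3}$, then*
$$l\|\bar H_l-H_{\zeta_l}\|^2\le Cn^{1/3}(nq_l+e_n)^{1/2}+C(nq_l+e_n).$$

The proof is in the Appendix. Define

$$A_n=\max\Big\{2,\ \max_{m\le n}m^{-1/3}E\sum_{i<m}(\zeta_i-\theta)^2\Big\}.$$

Theorem 1 gives $A_n\preceq1$. We must show that $A_n$ is bounded.

Let $\mu_l=\int|x-\theta|\,\bar H_l(1-\bar H_l)\,dF$. For every $t$ we have $\bar H_l(1-\bar H_l)\le|\bar H_l-H_t|$. Taking $t=\theta$ gives
$$\mu_l\le Cl^{-1}\sum_{i<l}(\zeta_i-\theta)^2.$$
If $\omega_l>0$, at least half of the integral $\omega_l$ comes from $|x-\theta|\le2\mu_l/\omega_l$. By the Cauchy–Schwarz inequality,

$$\|\bar H_l-H_{\zeta_l}\|^2\ge\|\bar H_l(1-\bar H_l)\|^2\ge c\,\omega_l^3/\mu_l. \tag{21}$$

Let $j=vn^{2/3}$ with $(\log n)^{-p_1}\le v\le v_0$. Here $p_1$ is a large constant and $v_0$ a small one. Outside an event of probability $O(v^2)$, Lemma T3.1 holds and

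$$\sum_{i<n}(\zeta_i-\theta)^2\le A_nv^{-2}n^{1/3},\qquad\max_{a\le j}|W(a)|\le Lj^{1/2},\quad L=v^{-1/30}.$$

Suppose also that $n$ is large, $n/2\le l<n$ and $j/2<1+J_l\le j$. Part (b) gives $\omega_l\ge cvn^{-1/3}$. Then (21) gives
$$l\|\bar H_l-H_{\zeta_l}\|^2\ge cv^5n^{2/3}/A_n,$$
and part (c) gives
$$q_l>cv^{10}A_n^{-2}n^{-1/3}\ge1/j .$$
By (a), $l$ is eligible in Lemma P1.1 with $s=\lceil n/2\rceil$, provided $v_0$ is small. Hence (13) yields

$$\frac1n\sum_{n/2\le l<n}P(j/2<1+J_l\le j)\le Cv^{13/10}\log(A_n/v)+Cv^2\le Cv^{5/4}\log A_n .$$

Multiply by $2/j$ and sum over dyadic $v$. Values of $1+J_l$ above this range contribute $O(n^{-2/3})$ to $E(1+J_l)^{-1}$. By (17), so do values below it, if $p_1$ is large. Since $J_l$ is nondecreasing,

$$E(1+J_n)^{-1}\le Cn^{-2/3}\log A_n .$$

Lemma 1(i) now gives $A_n\le C\log A_n$, so $A_n$ is bounded. Therefore

$$E(\zeta_n-\theta)^2\le CE(1+J_n)^{-1}\le Cn^{-2/3}, \tag{22}$$

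and (ii) follows. □

**5.4. Proof of Theorem 3(iii).** We show that, with probability bounded away from zero, the myopic rule has nearly stopped learning shortly before the horizon. On that event, a small displacement of the threshold pays.

Fix a small $\epsilon>0$, and put

$$j=(\epsilon n)^{2/3},\qquad h=j/n=\epsilon j^{-1/2},\qquad m=2\lfloor\epsilon n\rfloor,\qquad s=n-m .$$

In this subsection, constants do not depend on $\epsilon$ unless marked, and limits are taken as $n\to\infty$. Put $p_l=\|H_{\zeta_l}-u_l\|^2$, so that $\gamma^2p_l\le E(r_{l+1}^2\mid\mathcal F_l)\le p_l$ under $\delta^0$.

We use the following fact twice. By Lemma T3.1(a), $r_{l+1}^2=O(j/\log n)$ whenever $l\ge n/2$ and $J_l=O(j)$. Doob's inequality therefore gives:

> (∗) From time $n/2$ until $J_l$ exceeds a fixed multiple of $j$, the increase of $J_l$ differs from the sum of its conditional expected increments by $o_P(j)$.

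*Step 1: reaching a slow state.* Let $\mathcal E\in\mathcal F_s$ be the event that the covariates are not exceptional for Lemma T3.1(a) and that

$$j\le J_s\le Dj,\qquad\hat\theta_s\in[\tfrac14,\tfrac34],\qquad p_s\le Dh .$$

Here $\hat\theta_s=\theta+M_s/J_s$ is observable. We claim that, for a suitable constant $D$, the myopic rule has $P(\mathcal E)\ge c(\epsilon)>0$ for all large $n$.

Let $T$ be the first time that $J_l\ge j$, and put $t_0=\theta+W(j)/j$. By (22) and Markov's inequality, there is a constant $D_1$ such that

$$\theta\in[\tfrac13,\tfrac23],\qquad|W(j)|\le D_1j^{1/2},\qquad T\le D_1j^{3/2},\qquad\sum_{l<T}|\zeta_l-t_0|\le D_1j$$

with probability at least $c$. This event depends only on $\theta$, the covariates and $W$ on $[0,j]$.

Given this event and any fixed $D_2$, Brownian scaling and the support theorem show that

$$|W(a)/a-W(j)/j|\le h\quad\text{for all }a\in[j,D_2j]$$

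with conditional probability at least $c(\epsilon)$. Lemma 1(iv) then gives $|\zeta_l-t_0|\le2h$ whenever $J_l\in[j,D_2j]$.

Suppose $J_l$ first exceeded $D_2j$ at a time $l\le n$. Lemma T3.1(b) would give

$$J_l\le C\sum_{i<l}|\zeta_i-t_0|+Ce_n\le C(D_1+3)j,$$

which is impossible if $D_2$ is large. For small $\epsilon$ we also have $T\le n/2$ and $s\ge3n/4$. Thus $J_l\in[j,D_2j]$ throughout $[n/2,n]$.

By (∗), outside an event of vanishing probability, some $l\in[n/2,s]$ has $p_l\le Ch$. By (7),

$$p_s\le3p_l+C|\zeta_s-\zeta_l|+3\lambda_l(J_s-J_l)\le Ch .$$

Also $\hat\theta_s-\theta=O(j^{-1/2})$. This proves the claim.

From now on we condition on $\mathcal F_s$ and assume $\mathcal E$. Write $E_s$ for the conditional expectation and put $f_0=f(\hat\theta_s)$. For either continuation considered below, $M_l-M_s$ is a Brownian motion evaluated at $J_l-J_s$. Hence $\sup_{l\ge s}|\hat\theta_l-\hat\theta_s|=O_P(j^{-1/2})$. By Lemma 1(i) and (iv), uniformly in $l\ge s$,

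$$E_s\rho_l=\tfrac12f_0E_s(1/J_l)+o(1/j). \tag{23}$$

*Step 2: the myopic rule learns little.* Let $\tau$ be the smaller of $n$ and the first time that $J_l>J_s+j$. The process $w_l=\zeta_l-\zeta_s$ is a $P$-martingale with $E_s|w_l|\le Cj^{-1/2}$. For $s\le l<\tau$, (7) gives
$$p_l\le C(|w_l|+h).$$

Given $\mathcal F_l$ and $X_{l+1}$, the increment $w_{l+1}-w_l$ is a centered function of $\theta r_{l+1}^2+r_{l+1}\xi_{l+1}$ with Lipschitz constant $C/j$. Since $r_{l+1}^2=o(j)$, Lemma 1(i) bounds its second and fourth moments by $Cr_{l+1}^2/j^2$ and $Cr_{l+1}^4/j^4$.

Let $\Psi(w)=(|w|+h)\log(1+|w|/h)-|w|$, so that $\Psi''(w)=1/(|w|+h)$. Treating $|x|\le h/2$ and $|x|>h/2$ separately, we find

$$\Psi(w+x)-\Psi(w)-x\Psi'(w)\le\frac{x^2}{|w|+h}+\frac{2x^4}{h^3}.$$

Before $\tau$, the conditional expected increment of $\Psi(w_l)$ is therefore at most
$$Cj^{-2}\{1+o(1)\,j^{1/2}(|w_l|+h)\}.$$
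Summing over at most $m$ steps gives $E_s\Psi(w_{l\wedge\tau})\le Cj^{-1/2}=Ch/\epsilon$. By Jensen's inequality,
$$E_s|w_{l\wedge\tau}|\le Cj^{-1/2}/\log(1/\epsilon).$$
Consequently,

$$E_s\min(J_n-J_s,\,j)\le E_s\sum_{s\le l<\tau}p_l\le Cj/\log(1/\epsilon).$$

Now $1/J_s-1/J_n\le j^{-2}\min(J_n-J_s,j)$. By (23), the conditional regret of the myopic rule on the last $m$ patients is at least

$$\frac{f_0m}2\Big\{\frac1{J_s}-\frac{C}{j\log(1/\epsilon)}\Big\}-o(m/j). \tag{24}$$

*Step 3: a better continuation.* Fix $\eta\in(0,1)$. Use the threshold $t_1=\zeta_s-\eta j^{-1/2}$ for the next $m/2$ patients, and act myopically afterward. By Lemma 1(iv), each of these $m/2$ patients has conditional regret
$$\tfrac12f_0(1/J_s+\eta^2/j)+o(1/j).$$

Suppose $\epsilon$ is small compared with $\eta$. As long as $J_l\le J_s+j$, (7) gives

$$\|H_{t_1}-u_l\|^2\ge c\eta j^{-1/2}-Ch\ge c'\eta j^{-1/2}.$$

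By (∗), these patients raise $J$ by at least $c\eta j$ with probability tending to one. By (23) and $J_s\le Dj$, each later patient has conditional regret at most
$$\tfrac12f_0(1/J_s-c_2\eta/j)+o(1/j)$$
for a constant $c_2\in(0,1)$. Compared with (24), the saving is at least

$$\frac{f_0m}{4j}\Big\{c_2\eta-\eta^2-\frac C{\log(1/\epsilon)}-o(1)\Big\}.$$

Take $\eta=c_2/2$, and then fix $\epsilon$ small enough. Switching to this continuation on $\mathcal E$ lowers the Bayes regret by at least $c(\epsilon)n^{1/3}$. Since $R_n^*\le Cn^{1/3}$, part (iii) follows. □

## APPENDIX

**Estimates for the posterior distribution.**

PROOF OF LEMMA 1. Let $t^*$ maximize the exponent of (9) over $\Theta$, so that $J|t^*-\theta|\le|M|$. On either side of $t^*$, the exponential factor is $\exp\{-J(t-t^*)^2/2\}$ times a nonincreasing function of $|t-t^*|$. Since $\pi$ is bounded above and below, the $m$th moment of $|t-t^*|$ is at most $C_m(1+J)^{-m/2}$. Differentiation gives

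$$\partial\zeta/\partial M=\sigma^2,\qquad\partial\zeta/\partial J=-\tfrac12\operatorname{Cov}(t,(t-\theta)^2).$$

On $Q(j,L)$ we have $|t^*-\theta|\le CLj^{-1/2}$. Parts (i) and (iii) follow.

For (ii), take an interval in $\Theta$ of length $1/(2Lj^{1/2})$ with endpoint $t^*$. The derivative of the exponent is at most $4Lj^{1/2}$ in absolute value there. So the posterior density is at most $CLj^{1/2}$ everywhere, which forces the stated lower bound on the variance.

Part (iv) follows by rescaling and dominated convergence, since $\pi$ and $f$ are uniformly continuous on $\Theta$. □

**Estimates for the design.**

PROOF OF LEMMA 2. Bounds of this type are familiar in kernel regression. The trace recursion below resembles the analysis of randomly pivoted Cholesky factorization by Chen et al. (2022). We use the Lieb–Thirring inequality [Araki (1990)]: for positive operators $A$ and $B$, with $A$ of trace class and $B$ bounded, and for integers $p\ge1$,
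$$\operatorname{tr}(A^{1/2}BA^{1/2})^p\le\operatorname{tr}(A^pB^p).$$

Since $\phi_{l+1}\otimes\phi_{l+1}\le K_l$, we can write $K_{l+1}=K_l^{1/2}(1-\Pi)K_l^{1/2}$, where $0\le\Pi\le1$ has rank at most one. Therefore

$$\operatorname{tr}K_{l+1}^p\le\operatorname{tr}\{K_l^p(1-\Pi)\}=\operatorname{tr}K_l^p-\langle\phi_{l+1},K_l^{p-1}\phi_{l+1}\rangle .$$

Given $X_1,\dots,X_l$, the mean of $\phi_{l+1}\otimes\phi_{l+1}$ is at least $\gamma^2K_l^2$. Hence

$$\gamma^2E\operatorname{tr}K_l^{p+1}\le E\operatorname{tr}K_l^p-E\operatorname{tr}K_{l+1}^p .$$

Sum over $m$ consecutive values of $l$, and use induction on $p$, starting from $\operatorname{tr}K_0\le\kappa$. This gives
$$E\operatorname{tr}K_{pm}^{p+1}\le\kappa(\gamma^2m)^{-p}.$$
Thus $P\{\lambda_{pm}>e/(\gamma^2m)\}\le me^{-p}$. Take $p=\lceil5\log n\rceil$ and $m=\lfloor l/p\rfloor$, and sum over $l\le n$. For $l<p$, use $\lambda_l\le\kappa$. □

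PROOF OF LEMMA 3. We may assume $I=I_n(\theta)\ge1$. Let $u$ attain the minimum in (3), and put $w=H_\theta-u$. The normal equation gives

$$u=n\int w(x)\Gamma(x,\cdot)\,dF(x),\qquad n\int wH_\theta\,dF=I .$$

Also $n\|w\|^2\le I$, $\|u\|^2_{\mathcal H}\le I$ and $\sup w^2\le CI$, so that $n\int w^4\,dF\le CI^2$.

By the Cauchy–Schwarz inequality, $\hat I_n\ge S^2/D$, where

$$S=\sum_{i\le n}w(X_i)H_\theta(X_i),\qquad D=\sum_{i\le n}w(X_i)^2+\Big\|\sum_{i\le n}w(X_i)\Gamma(X_i,\cdot)\Big\|_{\mathcal H}^2 .$$

The variable $S$ has mean $I$ and variance at most $I$, so $P_\theta(S<I/2)\le4/I$.

The Hilbert space sum in $D$ has mean $u$. Independent centered vectors $U_i$ in a Hilbert space satisfy
$$E\Big\|\sum U_i\Big\|^4\le3\Big(\sum E\|U_i\|^2\Big)^2+\sum E\|U_i\|^4.$$
It follows that $E_\theta D^2\le CI^2$.

On $\{S\ge I/2\}$ we have $1/\hat I_n\le4D/I^2$. So the two expectations in the lemma are at most $C/I$ and $C/I^2+4/(In^{4/3})$, respectively. The second is also at most $n^{-4/3}$. Since $I\le n$, both assertions follow. □

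**Estimates for rough baselines.**

PROOF OF LEMMA T3.1. Divide $\mathcal X$ into bins of equal length $b$, where $b$ is about a large constant times $(\log n)/n$. With probability $1-O(n^{-3})$, every bin contains at least $cnb$ of the first $\lceil n/2\rceil$ covariates and at most $Cnb$ of the first $n$.

Put $\nu'=\min(\nu,\frac12)$. Apply the Sobolev embedding of order $\nu'+\frac12$ on each bin and add the squared seminorms. This gives

$$\sum_{\text{bins}}(\operatorname{osc}u)^2\le Cb^{2\nu'}\|u\|_{\mathcal H}^2 . \tag{25}$$

Hence, for $l\ge n/2$,

$$n\|u\|^2\le C\sum_{i\le l}u(X_i)^2+Cnb^{1+2\nu'}\|u\|^2_{\mathcal H}.$$

Here $nb^{1+2\nu'}\to0$. Since
$$\lambda_l=\sup_{u\ne0}\frac{\|u\|^2}{\|u\|_{\mathcal H}^2+\sum_{i\le l}u(X_i)^2},$$
we obtain $\lambda_l\le C/n$. By (5), each bin contains a point with $(\delta_i-u_l(X_i))^2\le CJ_l/\log n$. Together with (25), this bounds $\sup|u_l|$. Only the lower bounds on the bin counts were used, so (a) is proved.

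Next apply Azuma's inequality to the sums of $\delta_i1\{X_i>x\}$ and of $1\{X_i>x\}$, for $x$ in a grid of mesh $1/n$. Monotonicity extends the bounds to all half-lines. If $u:\mathcal X\to[0,1]$ is nondecreasing, then $u$ and $u^2$ are mixtures of indicators of half-lines. So, with probability $1-O(n^{-3})$, for all such $u$ and all $l\le n$,

$$\sum_{i\le l}(\delta_i-u(X_i))^2=l\omega_l+l\|\bar H_l-u\|^2+O\{(n\log n)^{1/2}\}. \tag{26}$$

Take $u=l^{-1}\sum_{i<l}H^h_{\zeta_i}$ with $h=n^{-1/(2\nu+1)}$. By convexity,
$$l\|\bar H_l-u\|^2+\|u\|_{\mathcal H}^2\le Cn^{2\nu/(2\nu+1)}.$$
Since $\nu<1$, (5) and (26) give (b) for a small enough $\epsilon_0$.

For (c), put $v=\min(|H_{\zeta_l}-u_l|,1)$. Except in the bins that meet $\zeta_l$, the oscillation of $v$ is at most that of $u_l$. By (25) and the upper bounds on the bin counts,

$$\sum_{i\le l}v(X_i)^2\le Cnq_l+C(\log n)(1+b^{2\nu'}J_l)\le C(nq_l+e_n),$$

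after decreasing $\epsilon_0$ if necessary. Also,
$$|\delta_i-H_{\zeta_l}(X_i)|\le|\delta_i-u_l(X_i)|+v(X_i).$$
Taking $u=H_{\zeta_l}$ in (26), we get

$$l\omega_l+l\|\bar H_l-H_{\zeta_l}\|^2\le J_l+CJ_l^{1/2}(nq_l+e_n)^{1/2}+C(nq_l+e_n).$$

Part (b) and $J_l\le n^{2/3}$ now give (c). □

## REFERENCES

ARAKI, H. (1990). On an inequality of Lieb and Thirring. *Lett. Math. Phys.* **19** 167–170.

BASTANI, H., BAYATI, M. and KHOSRAVI, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* **67** 1329–1349.

BRANSON, Z., RISCHARD, M., BORNN, L. and MIRATRIX, L. W. (2019). A nonparametric Bayesian methodology for regression discontinuity designs. *J. Statist. Plann. Inference* **202** 14–30.

CHEN, Y., EPPERLY, E. N., TROPP, J. A. and WEBBER, R. J. (2022). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

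FINKELSTEIN, M. O., LEVIN, B. and ROBBINS, H. (1996). Clinical and prophylactic trials with assured new treatment for those at greater risk: I. A design proposal. *Amer. J. Public Health* **86** 691–695.

GOLDENSHLUGER, A. and ZEEVI, A. (2009). Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.* **19** 1603–1633.

GREENEWALD, K., TEWARI, A., MURPHY, S. and KLASNJA, P. (2017). Action centered contextual bandits. *Adv. Neural Inf. Process. Syst.* **30**.

KANAGAWA, M., HENNIG, P., SEJDINOVIC, D. and SRIPERUMBUDUR, B. K. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.

KANNAN, S., MORGENSTERN, J., ROTH, A., WAGGONER, B. and WU, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *Adv. Neural Inf. Process. Syst.* **31**.

KLUGER, D. M. and OWEN, A. B. (2021). Kernel regression analysis of tie-breaker designs. arXiv:2101.09605.

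KRISHNAMURTHY, A., WU, Z. S. and SYRGKANIS, V. (2018). Semiparametric contextual bandits. arXiv:1803.04204.

LAI, T. L. and ROBBINS, H. (1982). Iterated least squares in multiperiod control. *Adv. in Appl. Math.* **3** 50–73.

LANSDELL, B., TRIANTAFILLOU, S. and KORDING, K. (2019). Rarely-switching linear bandits: Optimization of causal effects for the real world. arXiv:1905.13121.

OWEN, A. B. and VARIAN, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electron. J. Stat.* **14**. arXiv:1808.07563.

PORTER, J. (2003). Estimation in the regression discontinuity model. Manuscript.

RAGHAVAN, M., SLIVKINS, A., VAUGHAN, J. W. and WU, Z. S. (2020). Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624.

SARKAR, J. (1991). One-armed bandit problems with covariates. *Ann. Statist.* **19** 1978–2002.

SINGHVI, P., ZOU, Y. and BHATTACHARJEE, A. (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

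SLIVKINS, A., XU, Y. and ZUO, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

THISTLETHWAITE, D. L. and CAMPBELL, D. T. (1960). Regression-discontinuity analysis: An alternative to the ex post facto experiment. *J. Educ. Psychol.* **51** 309–317.

WOODROOFE, M. (1979). A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* **74** 799–806.
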